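# A SHORT PROOF OF THE DUALITY THEOREM FOR LINEAR PROBLEMS ON PROBABILITY MEASURES LYING BETWEEN TWO FINITE MEASURES

Claude

*Autonomous unpublished manuscript*

## PREFACE

Ermoliev and Gaivoronski proved a duality theorem for maximizing an integral over the probability measures that lie between two finite measures and satisfy finitely many moment constraints. This paper gives a short proof, in which one application of the algebraic Hahn–Banach theorem yields both an optimal measure and the equality of the primal and dual values. No topology on measures, Radon–Nikodym theorem or minimax theorem is used.

The moment functions need only be bounded and measurable. Dual attainment is proved under the original interior-point condition or, for inequality constraints, under Slater's condition. The optimality conditions for directionally differentiable problems with convex, strictly feasible constraints follow.

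## 1. INTRODUCTION

The subject of this paper is optimization over probability measures with prescribed upper and lower bounds. Let $(Y,\mathcal B)$ be a measurable space carrying finite positive measures $H^-$ and $H^+$. The general problem is

$$\max_H \Psi^0(H) \tag{1}$$

$$\Psi^i(H)\le 0,\quad i=1,\dots,m \tag{2}$$

$$H^-(A)\le H(A)\le H^+(A)\quad\text{for all }A\in\mathcal B \tag{3}$$

$$H(Y)=1 . \tag{4}$$

The main result of Ermoliev and Gaivoronski [1, Theorem 1] concerns the linear case $\Psi^i(H)=\int q^i\,dH$, with equality constraints also allowed. It assumes that $Y\subset R^n$ is compact, that the $q^i$ are continuous, and that zero is interior to the convex hull of the set of moment vectors. It asserts that a solution exists, that the Lagrangian dual attains the same value, and that every solution maximizes the Lagrangian at an optimal multiplier. The proof in [1] first shows that the set of moment vectors is closed, using Prohorov's theorem, continuous cut-off functions and regularity of measures. It then applies finite-dimensional duality.

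The shortest earlier route known to us is that of the generalized Neyman–Pearson lemma (see [2] and [3, Section 3.6]). It has three ingredients:

- The Radon–Nikodym theorem replaces measures by bounded densities.
- Weak* compactness of these densities gives a solution.
- A supporting hyperplane or a minimax theorem gives the duality relation (see [4] for the minimax version).

Moment problems have also been treated by conjugate duality [5], including problems with bounds (3) [6]. The penalization argument of [7], for transport with capacity constraints, avoids the Hahn–Banach theorem but retains weak* compactness.

Our purpose is to remove the first two ingredients and keep only the third, in its algebraic form. We apply it in the space of functions rather than in the space of moments. The linear functional it supplies is then the optimal measure itself, and the upper bound in (3) makes it countably additive in one line. The multipliers are found by minimizing a continuous coercive function on a closed subset of $R^m$. The resulting proof is short and has fewer prerequisites. It is not constructive.

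The individual devices are classical. The auxiliary functional (9) is the one commonly used to prove the Mazur–Orlicz theorem [8, 9]. Measures are obtained from the Hahn–Banach theorem in the $L$-problem of moments [10] and in the work of Strassen [11]. Countable additivity is deduced from a dominating set function in, for example, [12]. A closely related recent argument is that of Guo and McGoff [13] for linearly constrained invariant measures. They work with continuous functions on a compact space, use the Riesz representation theorem, and establish existence separately by compactness. Our contribution is the combination of these devices for the theorem of [1], which we have not seen elsewhere.

Apart from elementary analysis and integration, we use only the following result.

**Hahn–Banach theorem.** *Let $X$ be a real vector space and let $P:X\to R$ be sublinear, that is, $P(f+g)\le P(f)+P(g)$ and $P(tf)=tP(f)$ for $t\ge0$. For each $f_0\in X$ there is a linear functional $L\le P$ on $X$ with $L(f_0)=P(f_0)$.*

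This is [14, Theorem 3.2] applied to the functional $tf_0\mapsto tP(f_0)$, which is dominated by $P$ because $-P(f_0)\le P(-f_0)$.

## 2. THE LINEAR PROBLEM

Let $\bar G$ be the convex set of measures satisfying (3) and (4). Let $X$ be the vector space of bounded measurable functions on $Y$, with $\|f\|=\sup|f|$. Given $q^0,\dots,q^m\in X$ and $0\le m_1\le m$, consider the problem

$$\max_{H\in G}\int q^0\,dH , \tag{5}$$

where

$$G=\Big\{H\in\bar G:\ \int q^i\,dH=0\ \ (1\le i\le m_1),\quad \int q^i\,dH\le0\ \ (m_1<i\le m)\Big\}.$$

We first describe the solutions when there are no moment constraints. This is the familiar Neyman–Pearson threshold property (compare [1, Lemma 1]). It is needed only to describe optimal measures and plays no part in the proof of Theorem 1.

**Lemma 1.** *Let $r\in X$, and let $H^*$ maximize $\int r\,dH$ over $\bar G$. Then there is a number $c^*$ such that*

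(i) *$H^*(A)=H^+(A)$ for every measurable $A\subset\{r>c^*\}$;*

(ii) *$H^*(A)=H^-(A)$ for every measurable $A\subset\{r<c^*\}$.*

**Proof.** Put $\mu=H^+-H^*$ and $\nu=H^*-H^-$. Suppose that, for some $t$, both $a=\mu\{r>t\}$ and $b=\nu\{r<t\}$ are positive. Then

$$H^*+\min(a,b)\Big(\frac1a\,\mu|_{\{r>t\}}-\frac1b\,\nu|_{\{r<t\}}\Big)$$

belongs to $\bar G$ and gives $r$ a larger integral, which is impossible.

Now let $c^*=\inf\{t\ge-\|r\|:\mu\{r>t\}=0\}$. Then $\mu\{r>c^*\}=0$, which is (i). If $t<c^*$, then either $\{r<t\}$ is empty or $\mu\{r>t\}>0$. In both cases $\nu\{r<t\}=0$, and letting $t\uparrow c^*$ gives (ii). ∎

We turn to the full problem. Write $u\cdot q=\sum_{j=1}^m u_jq^j$, let $|u|$ be the Euclidean norm, and define

$$U^+=\{u\in R^m: u_i\ge0\text{ for }i>m_1\},$$

$$Z=\Big\{\Big(\int q^0\,dH,\dots,\int q^m\,dH\Big):H\in\bar G\Big\},$$

$$\varphi(u)=\sup_{H\in\bar G}\int(q^0-u\cdot q)\,dH . \tag{6}$$

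**Theorem 1.** *Assume that:*

1. *The functions $q^0,\dots,q^m$ are bounded and measurable.*
2. *Either* (a) *$0\in\operatorname{int}\operatorname{co}Z$, or* (b) *$m_1=0$ and some $\tilde H\in\bar G$ satisfies $\int q^i\,d\tilde H<0$ for $i=1,\dots,m$.*

*Then problem (5) has a solution, the supremum in (6) is attained for every $u$, and:*

(i) *$\varphi$ attains its minimum on $U^+$, and*

$$\max_{H\in G}\int q^0\,dH=\min_{u\in U^+}\varphi(u).$$

(ii) *If $H^*$ is any solution of (5) and $u^*$ is any minimizer of $\varphi$ on $U^+$, then $H^*$ attains the supremum in (6) for $u=u^*$.*

Case (a) contains Theorem 1 of [1], since continuous functions on a compact set are bounded and Borel measurable. We have corrected three slips in the printed statement. The inequality constraints begin at index $m_1+1$. The "max" in its part (ii) should be "min", as at the end of its proof. Finally, condition (4) belongs in the definitions of $\bar G$ and $\varphi$, whose measures are treated as probability measures in that proof.

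**Proof.** By assumption 2, $\bar G$ is nonempty. For $f\in X$ put

$$p(f)=\sup_{H\in\bar G}\int f\,dH .$$

Then $p$ is sublinear, $|p(f)-p(g)|\le\|f-g\|$, and $\varphi(u)=p(q^0-u\cdot q)$.

*The dual minimum.* There is a $\delta>0$ such that

$$p(-u\cdot q)\ge\delta|u|\quad\text{for all }u\in U^+ . \tag{7}$$

In case (a), the left side is the supremum of $-\sum_{j\ge1}u_jz_j$ over $z\in\operatorname{co}Z$, and this set contains a ball about zero. In case (b), the left side is at least $-\sum_j u_j\int q^j\,d\tilde H$. It follows from (7) that

$$p(f-u\cdot q)\ge\delta|u|-\|f\|\quad\text{for all }f\in X,\ u\in U^+ . \tag{8}$$

Thus the continuous function $\varphi$ is coercive on the closed set $U^+$, and so attains its minimum there.

*The optimal measure.* Define

$$P(f)=\inf_{u\in U^+}p(f-u\cdot q). \tag{9}$$

By (8), $P$ is finite and $P(0)=0$. It is sublinear because $p$ is sublinear and $U^+$ is a convex cone. The Hahn–Banach theorem gives a linear $L\le P$ with

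$$L(q^0)=P(q^0)=\min_{u\in U^+}\varphi(u). \tag{10}$$

Taking $u=0$ in (9) shows that $L\le p$. Applied to $f$ and to $-f$, this says

$$\inf_{H\in\bar G}\int f\,dH\ \le\ L(f)\ \le\ \sup_{H\in\bar G}\int f\,dH . \tag{11}$$

Hence the finitely additive set function $H^0(A)=L(1_A)$ satisfies (3) and (4). It is countably additive, because $A_k\downarrow\emptyset$ implies

$$0\le H^0(A_k)\le H^+(A_k)\to0 .$$

So $H^0\in\bar G$. The identity $L(f)=\int f\,dH^0$ holds for simple $f$ by linearity. It extends to $X$ by uniform approximation, since $|L(f)|\le\|f\|$ by (11).

For $u\in U^+$, definition (9) also gives

$$\int u\cdot q\,dH^0\le P(u\cdot q)\le p(0)=0 .$$

Choosing for $u$ the coordinate vectors, and their negatives for indices up to $m_1$, we obtain $H^0\in G$.

*Conclusion.* For all $H\in G$ and $u\in U^+$,

$$\int q^0\,dH\le\int(q^0-u\cdot q)\,dH\le\varphi(u). \tag{12}$$

By (10) and (12), $H^0$ solves (5) and (i) holds. For $H=H^*$ and $u=u^*$ the two ends of (12) are therefore equal, which proves (ii). Finally, the existence statement just proved, applied with $m=0$ and objective $q^0-u\cdot q$, shows that the supremum in (6) is attained. ∎

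Combining part (ii) with Lemma 1, we see that every solution of (5) agrees with $H^+$ where $q^0-u^*\cdot q$ exceeds some threshold $c^*$, and with $H^-$ where it falls below $c^*$.

If assumption 2 is weakened to $G\ne\emptyset$, then (7) and (8) hold with $\delta=0$. The same proof shows that (5) has a solution and that its value is $\inf_{U^+}\varphi$.

**Example 1.** Existence does not come from the Hahn–Banach theorem alone. Take $Y=(0,1)$, $m=0$ and $q^0(y)=y$, and omit (3). The functional $L$ still exists, with $L(q^0)=1$, but no probability measure on $Y$ has mean 1. The only step that fails is countable additivity, which is where $H^+$ was used.

**Example 2.** Condition (4) must be retained in (6). Take $Y=\{-1,1\}$, $m=0$, $q^0(y)=y$ and $H^-=0$, and let $H^+$ give mass 2 to each point. Assumption 2(a) holds and (5) has value 1. Without (4), the supremum in (6) would be 2.

## 3. THE GENERAL NONLINEAR PROBLEM

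Theorem 1 also yields the optimality conditions of [1, Theorem 2], without compactness of $Y$ or continuity of the derivatives. Let $\Psi^0,\dots,\Psi^m$ be real functions on $\bar G$, and let $H^*$ be a solution of (1)–(4). Suppose that there are functions $q^0,\dots,q^m\in X$, depending on $H^*$, such that for every $H\in\bar G$ and $i=0,\dots,m$,

$$\Psi^i\big(H^*+\alpha(H-H^*)\big)=\Psi^i(H^*)+\alpha\int q^i\,d(H-H^*)+o(\alpha)\quad\text{as }\alpha\downarrow0 . \tag{13}$$

Put

$$I^0=\{j\ge1:\Psi^j(H^*)=0\},\qquad d_j=\int q^j\,dH^*,\qquad g^j=q^j-d_j .$$

The next lemma is the usual linearization step, stated without proof in [1, Lemma 2].

**Lemma 2.** *Let $H^*$ solve (1)–(4), let (13) hold with $q^i\in X$, and assume that:*

1. *The functions $\Psi^1,\dots,\Psi^m$ are convex.*
2. *Some $\tilde H\in\bar G$ satisfies $\Psi^i(\tilde H)<0$ for $i=1,\dots,m$.*

*Then $\int g^j\,d\tilde H<0$ for $j\in I^0$, and $H^*$ solves the linear problem*

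$$\max\Big\{\int q^0\,dH:\ H\in\bar G,\ \int g^j\,dH\le0\ \ (j\in I^0)\Big\}. \tag{14}$$

**Proof.** For $j\in I^0$, convexity gives $\Psi^j(H^*+\alpha(\tilde H-H^*))\le\alpha\Psi^j(\tilde H)$. Dividing by $\alpha$ and using (13), we get $\int g^j\,d\tilde H\le\Psi^j(\tilde H)<0$.

The measure $H^*$ is feasible in (14). Suppose that a feasible $H$ has $\int q^0\,dH>\int q^0\,dH^*$. Replacing $H$ by $(1-\varepsilon)H+\varepsilon\tilde H$ with small $\varepsilon>0$ preserves this inequality and makes $\int g^j\,dH<0$ for all $j\in I^0$. By (13), for small $\alpha>0$ the measure $H^*+\alpha(H-H^*)$ satisfies all the constraints (2), active and inactive, and has a larger value of $\Psi^0$. This contradicts the optimality of $H^*$. ∎

For $u=(u_j)_{j\in I^0}$ define

$$r_u=q^0-\sum_{j\in I^0}u_jq^j,\qquad \tilde\Psi(u)=\max_{H\in\bar G}\int r_u\,dH+\sum_{j\in I^0}u_jd_j .$$

**Theorem 2.** *Under the assumptions of Lemma 2:*

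(i) *$\tilde\Psi$ attains its minimum over $u\ge0$, and*

$$\int q^0\,dH^*=\min_{u\ge0}\tilde\Psi(u).$$

(ii) *For each minimizer $u^*$ there is a number $c^*$ such that $H^*=H^+$ on the measurable subsets of $Z^+=\{r_{u^*}>c^*\}$, and $H^*=H^-$ on those of $Z^-=\{r_{u^*}<c^*\}$. On $Z^0=\{r_{u^*}=c^*\}$ we have $H^-\le H^*\le H^+$ and*

$$H^*(Z^0)=1-H^+(Z^+)-H^-(Z^-).$$

**Proof.** By Lemma 2, problem (14) satisfies assumption 2(b) of Theorem 1 and has $H^*$ as a solution. Its dual function is $\tilde\Psi$, so Theorem 1(i) gives (i). By Theorem 1(ii), $H^*$ maximizes $\int r_{u^*}\,dH$ over $\bar G$. Lemma 1 then gives the assertions about $Z^+$ and $Z^-$, and those about $Z^0$ follow from (3) and (4). ∎
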